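\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ind}{\mathbf{1}}

\title{Subset-Based Private Estimation of\\ Arbitrary, Adaptively Chosen Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one differentially private algorithm that estimates $k$ arbitrary, adaptively chosen properties from a single i.i.d.\ dataset, with no assumption on their sensitivity. Each answer is as accurate as the non-private estimate would be on a \emph{fresh} sample of a quarter of the size, at confidence $1-\exp(-\tilde O(\sqrt k))$ and after the worst removal of $\tilde O(\sqrt k/\eps)$ points. For nonlinear properties, earlier guarantees with a $\sqrt k$ dependence required bounded sensitivity or divided the sample size by $\sqrt k$. Our result contains both as special cases, and for many estimators it turns a multiplicative cost of $\sqrt k$ into an additive one. For properties with values in a $d$-dimensional normed space, $\sqrt k$ becomes $d\sqrt k$. We prove that this dependence on $d$, $k$ and $\eps$ is optimal up to logarithmic factors. The main tool is a harmonic mean of arithmetic means over nested random subsets, which converts any event into a score whose sensitivity is small in $\ell_2$, over all records jointly. The algorithm is not computationally efficient in general.
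\end{abstract}

\section{Introduction}

The standard way to release a statistic privately is to add noise proportional to its global sensitivity \citep{dmns06}. For most estimators used in practice that sensitivity is infinite, or far larger than anything real data exhibit. Work on instance optimality asks instead for an error that reflects the data at hand \citep{ad20,hly21}. \citet{dkss23} proposed to measure it by what happens when a few points are \emph{removed}. They attained this benchmark for monotone properties of real-valued data, and for the mean they deduced a statistical guarantee: the private error is at most the sampling error plus a multiple of the subset-based risk. Algorithms whose error depends only on removals are now known for arbitrary real-valued and vector-valued properties \citep{lrss25,aas26}.

But what does such a guarantee say about the population once a dataset is used repeatedly? An analyst picks each property after seeing the earlier answers, so the property depends on the data, and closeness to its empirical value no longer implies closeness to the truth. Privacy is known to repair this for properties of low global sensitivity \citep{dfhprr15,bnsssu16}. That is the very assumption that instance-specific algorithms were designed to remove.

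As an example, suppose an analyst regresses an outcome on $p$ covariates, looks at one coefficient, and uses it to choose the next regression, $k$ times in all. One regression needs about $p+1/\alpha^2$ records for accuracy $\alpha$. A single added record can move the coefficient anywhere, so sensitivity bounds are of no use. The general method of \citet{fs17} splits the data into about $\sqrt k$ blocks and takes a private median. Every block must support a regression, so it needs about $\sqrt k\,(p+1/\alpha^2)$ records.

We show that about $p+\sqrt k/\alpha^2$ records suffice, and that the reason has nothing to do with regression. For \emph{every} estimator, answering $k$ adaptive queries costs no more than answering one query with failure probability $\exp(-\tilde O(\sqrt k))$. Stronger privacy is paid for separately, by removals, as in the subset-based benchmark.

We first set up the problem and compare our results with earlier ones. We then describe the algorithm and prove its guarantee, show that the guarantee is tight, and end with consequences for statistical estimation.

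\section{Problem formulation}

A dataset $D$ is a finite list of records from a measurable space $\cX$. By a subset of $D$ we mean a sublist, and $D_{-i}$ is $D$ without its $i$th record. The datasets $D$ and $D_{-i}$ are \emph{neighbors}. A \emph{property} is any measurable function $\theta$ from datasets to a finite metric space $(Y,\ell)$. It is \emph{real-valued} if $Y\subset\RR$ with the usual distance. Continuous ranges are treated by rounding in Section~\ref{sec:implications}.

An algorithm holding $D$ interacts with an analyst for $k$ rounds. In round $j$ the analyst submits a property $\theta_j$ with range $Y_j$, where $|Y_j|\le m$, and receives an answer $a_j$. The analyst may be randomized and may know the data distribution, but sees $D$ only through the answers.

\begin{definition}[Differential privacy]
The algorithm is $(\eps,\delta)$-DP if for every analyst, all neighbors $D,D'$ and every set $B$ of transcripts, $\Pr_D[B]\le e^\eps\Pr_{D'}[B]+\delta$.
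\end{definition}

We compare each answer with the behavior of the property on a random reference dataset $S$. Let $\cN_\lambda(S)$ be the collection of subsets of $S$ that omit at most $\lambda$ records.

\begin{definition}\label{def:acc}
Fix $t>0$ and an integer $\lambda\ge0$. A set $C$ is \emph{valid} for $\theta$ under $S$ if
\[
\Pr_S\big[\theta(S')\in C\text{ for all }S'\in\cN_\lambda(S)\big]\ \ge\ 1-e^{-t}.
\]
Let $\rad(\theta,y)$ be the least radius of a valid closed ball centered at $y$. An answer $a$ is \emph{$(t,\lambda)$-accurate} under $S$ if
\[
\ell(a,y)\le 2\rad(\theta,y)\qquad\text{for every }y\in Y.
\]
For real-valued $\theta$ we demand more: $a$ must lie in every valid interval.
\end{definition}

The point $y$ plays the role of the quantity that $\theta$ estimates. The algorithm is told neither $y$ nor $\rad(\theta,y)$. Smaller $t$ and $\lambda$ give a stronger guarantee.

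\begin{remark}\label{rem:subset}
The radius is at most the $(1-e^{-t})$-quantile of
\[
\ell(\theta(S),y)+\max_{S'\in\cN_\lambda(S)}\ell(\theta(S),\theta(S')).
\]
The first term is the non-private error. The second is at most $(1+e)R(S,1/\lambda)$, where $R(S,1/\lambda)$ is the subset-based risk of \citet{dkss23}: the least worst-case expected loss on $\cN_\lambda(S)$ of a $(1/\lambda)$-DP algorithm $A$ chosen with knowledge of $S$. Indeed, the triangle inequality and group privacy give $\ell(\theta(S),\theta(S'))\le\EE\,\ell(A(S),\theta(S))+e\,\EE\,\ell(A(S'),\theta(S'))$.
\end{remark}

\textbf{Notation.} $D[q]$ is the random subset that keeps each record of $D$ independently with probability $q$. When the data are $D\sim P^n$, a \emph{fresh sample} is $S=D'[1/4]$ for an independent $D'\sim P^n$. The notation $\tilde O$ hides logarithmic factors.

\subsection{Our Contributions}

\paragraph{Arbitrary properties under adaptivity.} Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP, and its $k$ answers are $(t,\lambda)$-accurate under a fresh sample with
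\[
t=\tilde O(\sqrt k\,\ln m),\qquad \lambda=\tilde O(\sqrt k\,\ln m/\eps)
\]
(Theorem~\ref{thm:main}). Neither parameter depends on $n$ or $\cX$, and $t$ does not depend on $\eps$. One may also take $\lambda=0$ and $t=\tilde O(\sqrt k\,\ln m/\eps)$. Table~\ref{tab:results} compares this with earlier guarantees.

\paragraph{A tight answer in every dimension.} For properties with values in $\RR^d$ we have $\ln m=\tilde O(d)$. Theorem~\ref{thm:lower} shows that $t+\lambda=\Omega(d\sqrt k/\eps)$ is necessary for private algorithms. For $k\ge d$, it shows that $t+\lambda=\Omega(d\sqrt k)$ is necessary even without privacy. When $\lambda=0$ and $\ln k\le d\le k$, the latter bound is tight up to a constant factor.

\begin{table}[ht]
\centering
\caption{Answering $k$ adaptive real-valued queries, each an estimator that fails with probability at most $e^{-t}$ on $n_0$ fresh records. Constants and logarithms are omitted, and $n_0\ge\sqrt k$.}
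\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Source & Estimators & Exponent $t$ & Records $n$\\ \hline
\citet{bnsssu16} & low sensitivity & $\sqrt k$ & $n_0$\\
\citet{fs17} & arbitrary & $1$ & $\sqrt k\,n_0$\\
\citet{dfhprr15b,bf16} & arbitrary & $k$ & $n_0$\\
\citet{lrss25} with \citet{rrst16} & arbitrary & $(kn)^{1/3}$ & $n_0$\\ \hline
This work & arbitrary & $\sqrt k$ & $n_0$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Subset-based private estimation.} \citet{fdy22} and \citet{dkss23} obtained errors governed by removals for two kinds of monotone properties. \citet{lrss25} removed monotonicity for real-valued properties, and \citet{aas26} gave convex hull guarantees for vector-valued ones. \citet{ss26} trade sample size against the number of evaluations of a black-box statistic, and \citet{blms26} give efficient algorithms for monotone statistics. These algorithms can be composed privately, but their statistical guarantees are for a property fixed before the data are drawn. Our Lemma~\ref{lem:indicator} adapts the deletion scores of \citet{fdy22} and \citet{lrss25}.

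\paragraph{Adaptive data analysis.} \citet{dfhprr15} introduced the model. \citet{bnsssu16} answer $k$ low-sensitivity queries to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha^2)$ records. The closest work to ours is \citet{fs17}, who observe that their guarantee and that of \citet{bnsssu16} are incomparable. Corollary~\ref{cor:samples} implies both sample bounds, the latter up to logarithmic factors and for queries on a constant fraction of the data. \citet{blanc23} obtains a bound like that of \citet{fs17} from subsampling alone. Linear queries have a finer theory \citep{fs18,sl23,glmwyz26}, and we claim nothing new for them.

For arbitrary statistics evaluated on a constant fraction of the data, we know of two earlier routes. A union bound over transcripts \citep{dfhprr15b} gives $t=\tilde O(k)$. The framework of concentrated queries \citep{bf16} gives the same order, and when records may be correlated \citet{rcs25} show that natural algorithms cannot do better. Alternatively, one can run the algorithm of \citet{lrss25} with total privacy parameter $\eps'$ and apply the max-information bound of \citet{rrst16}. This needs $t=\tilde O(\eps'^2n+\sqrt k/\eps')$, whose minimum is the fourth row of Table~\ref{tab:results}. The term $\eps'^2n$ charges every record the worst-case privacy loss, and removing it is our main task.

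\paragraph{Techniques.} Bounding information by leave-one-out divergences is due to \citet{fs18}, and Lemma~\ref{lem:transfer} is a high-probability variant. Part (iii) of Lemma~\ref{lem:score} uses the entropy proof of Chang's inequality \citep{imr14}. Parts (i) and (ii) use the induction familiar from reverse hypercontractivity \citep{borell82,morss06}. Taking the center of a smallest ball is a standard device in robust estimation \citep{hs16}. Our lower bounds follow the interactive fingerprinting method \citep{hu14,su15}, with a weighted fingerprinting lemma as in \citet{bsu17,klsu19}. For $d=1$ they are essentially padded versions of known bounds.

\section{Private Estimation of Adaptively Chosen Properties}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$, $\beta,\delta\in(0,1/e]$ and $b=\ln(6km^3/\beta)$. Suppose that
\begin{equation}\label{eq:t}
t\ge700\,b\sqrt{k\ln(3/\beta)}.
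\end{equation}
Then Algorithm~\ref{alg:main} has the following guarantees against every analyst.
\begin{enumerate}
\item[(a)] It is $(\eps,\delta)$-DP if $t+\lambda\ge80\,b\sqrt{k\ln(1/\delta)}/\eps$, and $(\eps,0)$-DP if $t+\lambda\ge40\,bk/\eps$.
\item[(b)] For every dataset $D$, with probability at least $1-\beta$ all $k$ answers are $(t,\lambda)$-accurate under $D[1/4]$.
\item[(c)] For every $P$ and $n$, if $D\sim P^n$, then with probability at least $1-\beta$ all $k$ answers are $(t,\lambda)$-accurate under a fresh sample.
\end{enumerate}
\end{theorem}

Part (c) is the main claim. We first construct a score for the statement ``$\theta$ lies in $C$'', then show that scores of this kind reveal little information, and finally combine the two.

\subsection{Stable Scores}

Fix a property $\theta$. The first step replaces the indicator of $\theta(S)\notin C$ by a function that changes slowly. The two lemmas of this subsection are proved in Appendix~\ref{app:score}.

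\begin{lemma}\label{lem:indicator}
There are measurable functions $\phi_C$ from datasets to $[0,1]$, for $C\subseteq Y$, such that:
\begin{enumerate}
\item[(i)] $\phi_C(S)=0$ if $\theta(S')\in C$ for all $S'\in\cN_\lambda(S)$;
\item[(ii)] $\phi_C+\phi_{C'}\ge1$ if $C\cap C'=\emptyset$;
\item[(iii)] $|\phi_C(S)-\phi_C(S_{-i})|\le4/\lambda$ if $\lambda\ge1$.
\end{enumerate}
\end{lemma}

For $\lambda=0$, the function $\phi_C$ is the indicator itself. The second step halves the dataset twice and sets
\begin{equation}\label{eq:Z}
Z_C(D)=\EE_{E=D[1/2]}\left[\frac{1}{\EE_{S=E[1/2]}\,e^{t\phi_C(S)}}\right]\ \in[e^{-t},1].
\end{equation}
A large value of $Z_C(D)$ is evidence that $C$ is valid. We need three facts: disjoint sets cannot both have strong evidence, valid sets almost always have it, and the evidence is stable.

\begin{lemma}\label{lem:score}
\begin{enumerate}
\item[(i)] If $C\cap C'=\emptyset$, then $Z_C(D)Z_{C'}(D)\le e^{-t}$ for every $D$.
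\item[(ii)] If $C$ is valid under $D[1/4]$, then $Z_C(D)\ge1/2$. If $C$ is valid under a fresh sample, then
\[
\Pr_{D\sim P^n}\big[Z_C(D)\le e^{-t/4}\big]\le\sqrt2\,e^{-t/8}.
\]
\item[(iii)] Let $u(D)=-\ln\big(e^{-t}+\sum_CZ_C(D)\big)$, where the sum has at most $e^t-1$ terms. For every $D$,
\[
\max_i|u(D)-u(D_{-i})|\le\min\{1,4t/\lambda\},\qquad \sum_{i=1}^{|D|}\big(u(D)-u(D_{-i})\big)^2\le9t.
\]
\end{enumerate}
\end{lemma}

The last bound does not depend on $|D|$, although $\theta$ is arbitrary.

\subsection{From Stability to Generalization}

Consider a deterministic analyst and an algorithm that, in each of $k$ rounds, draws $y$ from a finite set with probability proportional to $e^{\eta u_y(D)}$. This is the exponential mechanism \citep{mt07}. The finite set and the scores $u_y$ may depend on earlier answers. For $D\sim P^n$, let $\nu_\pi$ be the conditional law of $D$ given the transcript $\pi$. The next lemma, proved in Appendix~\ref{app:transfer}, says that the transcript is unlikely to locate $D$ in any very small set.

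\begin{lemma}\label{lem:transfer}
Suppose that every score satisfies, for every $D$,
\[
\max_i|u_y(D)-u_y(D_{-i})|\le1,\qquad\sum_i\big(u_y(D)-u_y(D_{-i})\big)^2\le\Gamma .
\]
Let $\beta\le1/e$ and $\xi=k\eta^2\le1/(128\ln(1/\beta))$, and let $s\ge\max\{6,\,200\,\xi\Gamma\ln(1/\beta)\}$. For each transcript $\pi$, let $B_\pi$ be a set of datasets with $P^n(B_\pi)\le e^{-s}$. Then
\[
\Pr_\pi\big[\nu_\pi(B_\pi)\ge1/2\big]\le\beta .
\]
\end{lemma}

\subsection{Property Estimation}

To a range $Y$ we attach a family $\cC$ of at most $|Y|^2$ nonempty sets, each with an enlargement $C^+$.
\begin{itemize}
\item For a real-valued property, $\cC$ consists of the sets $[y,y']\cap Y$ with $y\le y'$ in $Y$, and $C^+=C$.
\item Otherwise, $\cC$ has one member for each pair $y,y'\in Y$: the closed ball with center $y$ and radius $\ell(y,y')$. Its enlargement has the same center and twice the radius.
\end{itemize}
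An answer is accurate if it lies in $C^+$ for every valid $C\in\cC$. Both families have the following feature.
\begin{equation}\label{eq:helly}
\text{If the members of }\cC_0\subseteq\cC\text{ intersect pairwise, then some }y_0\in Y\text{ lies in }C^+\text{ for all }C\in\cC_0.
\end{equation}
For intervals take the largest left endpoint. For balls take the center of a smallest one.

\begin{algorithm}[ht]
\caption{Estimation of adaptively chosen properties}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$ and parameters $k,m,\beta,t,\lambda$.
\STATE Let $b=\ln(6km^3/\beta)$ and $\eta=4b/t$.
\FOR{$j=1,\dots,k$}
\STATE Receive $\theta_j$ with range $Y_j$. Form $\cC$, and compute $Z_C(D)$ for $C\in\cC$ by \eqref{eq:Z}.
\STATE For $y\in Y_j$, let $U_y(D)=e^{-t}+\sum_{C\in\cC:\ y\notin C^+}Z_C(D)$.
\STATE Output $a_j=y$ with probability proportional to $U_y(D)^{-\eta}$.
\ENDFOR
\end{algorithmic}
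\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By conditioning on the analyst's coins we may assume that the analyst is deterministic. Each round is an exponential mechanism with scores $u_y=-\ln U_y$. Lemma~\ref{lem:score}(iii) applies to them because $m^2+1\le e^t$.

\textit{Privacy.} Each round is $(\eps_0,0)$-DP with $\eps_0=2\eta\min\{1,4t/\lambda\}\le40b/(t+\lambda)$. Basic composition gives the claim for $\delta=0$. The $k$ rounds are also $\big(k\eps_0^2/2+\eps_0\sqrt{2k\ln(1/\delta)},\,\delta\big)$-DP \citep{bs16}. The first parameter is at most $\eps$ when $\eps_0\le\eps/(2\sqrt{k\ln(1/\delta)})$. This proves (a).

\textit{Every answer has a small weight $U$.} Fix $D$ and a round. By Lemma~\ref{lem:score}(i), the sets $C\in\cC$ with $Z_C(D)>e^{-t/2}$ intersect pairwise. So \eqref{eq:helly} gives a point $y_0$ with $U_{y_0}(D)\le(m^2+1)e^{-t/2}$. Since $\eta\le1$,
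\[
\Pr\big[U_{a_j}(D)>e^{-t/4}\big]\le m\,(m^2+1)^{\eta}e^{-\eta t/4}\le2m^3e^{-b}=\frac{\beta}{3k}.
\]
Let $G$ be the event that $U_{a_j}(D)\le e^{-t/4}$ in every round. Then $\Pr[G^c]\le\beta/3$ for every $D$. On $G$,
\begin{equation}\label{eq:key}
a_j\notin C^+\quad\Longrightarrow\quad Z_C(D)\le e^{-t/4}
\end{equation}
for every round $j$ and every $C$ in the family of that round. Together with the first half of Lemma~\ref{lem:score}(ii), this proves (b).

\textit{Accuracy under a fresh sample.} Call a transcript $\pi$ \emph{wrong} if some answer in it is not accurate under a fresh sample. As $P$ and $n$ are fixed, this depends only on $\pi$. For a wrong $\pi$, choose a round $j$ and a valid set $C$ with $a_j\notin C^+$, and put
\[
B_\pi=\{x\in\cX^n: Z_C(x)\le e^{-t/4}\},
\]
where $Z_C$ is built from $\theta_j$. For other transcripts put $B_\pi=\emptyset$. By Lemma~\ref{lem:score}(ii), $P^n(B_\pi)\le\sqrt2e^{-t/8}\le e^{-t/16}$.

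Apply Lemma~\ref{lem:transfer} with $\Gamma=9t$, $s=t/16$ and failure probability $\beta/3$. Its hypotheses hold because \eqref{eq:t} gives $k\eta^2\ln(3/\beta)\le175^{-2}<1/(200\cdot9\cdot16)$. So transcripts with $\nu_\pi(B_\pi)\ge1/2$ have total probability at most $\beta/3$.

If $\pi$ is wrong and $G$ holds, then $D\in B_\pi$ by \eqref{eq:key}. Hence every wrong $\pi$ with $\nu_\pi(B_\pi)<1/2$ has $\Pr[G^c\mid\pi]>1/2$. These transcripts have total probability at most $2\Pr[G^c]\le2\beta/3$. This proves (c).
\end{proof}

\subsection{Intuition}

The scores range over an interval of length about $t$, so the exponential mechanism can run with $\eta\approx b/t$. Lemma~\ref{lem:score}(iii) then limits the information revealed in one round to about $\eta^2t\approx b^2/t$. To make the algorithm err, the analyst must place the dataset in a set of probability $e^{-\Omega(t)}$, which takes about $t$ nats. The two quantities balance when $kb^2/t\approx t$, that is, at $t\approx b\sqrt k$.

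It may not be clear why \eqref{eq:Z} needs two averages. The logarithm of the inner average alone is unstable, since a single record can be responsible for every subset on which $\theta$ leaves $C$. It is, however, stable in one direction: removing a record at most doubles the average. The outer average, taken of the reciprocal, is stable in the other direction for the same reason, and it inherits the first. It also yields the $\ell_2$ bound. Reweighting the half-samples $E$ by a factor between $e^{-t}$ and $1$ costs at most $t$ nats, and these are shared among all the records.

\section{Optimality of the confidence level and the number of removals}\label{sec:lower}

The next theorem allows any constant in place of the factor $2$ in Definition~\ref{def:acc}, and it places no limit on running time.

\begin{theorem}\label{thm:lower}
For every $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. For each $d\ge1$ there is a set $Y\subset\RR^d$ with $|Y|\le C_\kappa^d$, carrying the Euclidean metric, such that the following holds for all $t\ge\max\{d,6\}$, $\lambda\ge0$ and $n\ge C_\kappa(t+\lambda)$. Suppose that for every finite $\cX$, every $P$ and every analyst with queries into $Y$, an algorithm given $D\sim P^n$ satisfies
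\[
\Pr\big[\|a_j-y\|_2\le\kappa\rad(\theta_j,y)\text{ for all }j\le k\text{ and }y\in Y\big]\ge0.99,
\]
where the radius is taken under a fresh sample.
\begin{enumerate}
\item[(a)] If $k\ge d$, then $t+\lambda\ge d\sqrt k/C_\kappa$.
\item[(b)] If the algorithm is $(\eps,\delta)$-DP with $\eps\le1$ and $\delta\le\eps/\sqrt{kd}$, then $t+\lambda\ge d\sqrt k/(C_\kappa\eps)$. This holds even if the queries are fixed in advance.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses a distribution under which only $O(t+\lambda)$ records carry information. That is enough for a mean of sign vectors to have a small constant radius. Each accurate answer has total correlation $\Omega(d)$ with the informative records, while each record can absorb only $O(\sqrt k)$ of correlation before it is identified.

For this $Y$ and $\beta=0.01$, condition \eqref{eq:t} reads $t\ge O((d+\ln k)\sqrt k)$. So if $\lambda=0$, $\ln k\le d\le k$, and $k$ and $n/(d\sqrt k)$ exceed a constant, the least achievable exponent is $t=\Theta(d\sqrt k)$. The restriction $t\ge d$ does not matter here, because accuracy with a given $t$ implies accuracy with any larger one.

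\section{Implications for statistical estimation}\label{sec:implications}

We first pass to continuous ranges. Definition~\ref{def:acc} defines $\rad$ for these as well.

\begin{corollary}\label{cor:norm}
Suppose that each $\theta_j$ takes values in the ball of radius $R$ of a $d$-dimensional normed space, and let $0<\gamma\le R$. There is an $(\eps,\delta)$-DP algorithm such that, for $D\sim P^n$, with probability at least $1-\beta$,
\[
\|a_j-y\|\le2\rad(\theta_j,y)+5\gamma\qquad\text{for all $j$ and all $y$ in the ball.}
\]
The radius is taken under a fresh sample, with $t=O(b\sqrt{k\ln(1/\beta)})$, $\lambda=O(b\sqrt{k\ln(1/\delta)}/\eps)$ and $b=O(d\ln(3R/\gamma)+\ln(k/\beta))$.
\end{corollary}
\begin{proof}
Round each $\theta_j$ to a $\gamma$-net of size at most $(3R/\gamma)^d$ and apply Theorem~\ref{thm:main}. At the net point nearest to $y$, the rounded property has radius at most $\rad(\theta_j,y)+2\gamma$.
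\end{proof}

By Remark~\ref{rem:subset}, the error is bounded by a quantile of the sampling error plus a constant times the subset-based risk. This is the form of guarantee that \citet{dkss23} obtained in expectation for one real mean. It now holds for arbitrary properties, in any dimension, and under adaptivity.

Next we consider estimators of a fixed sample size. Let $K$ be the least $t$ that satisfies \eqref{eq:t} and, if privacy is wanted, the condition of Theorem~\ref{thm:main}(a) with $\lambda=0$.

\begin{corollary}\label{cor:samples}
Let $\theta_1,\dots,\theta_k$ be adaptively chosen real-valued estimators on $\cX^{n_0}$, each with at most $m$ values. Given $n\ge8n_0+32(K+1)$ records from $P$, one can answer them so that, with probability at least $1-\beta$, each $a_j$ lies in every interval $I$ with $\Pr_{X\sim P^{n_0}}[\theta_j(X)\in I]\ge1-e^{-K-1}$.
\end{corollary}
\begin{proof}
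Apply $\theta_j$ to the first $n_0$ records of a dataset, and give it any fixed value of its range on shorter datasets. A fresh sample has fewer than $n_0$ records with probability at most $e^{-n/32}\le e^{-K-1}$. So $I$ is valid with $t=K$ and $\lambda=0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{Earlier bounds.} If an estimator on $n_1$ records misses an interval on each side with probability at most $1/4$, the median over $O(K)$ disjoint blocks misses it with probability at most $e^{-K-1}$. This gives the bound $n=O(Kn_1)$ of \citet{fs17}. If an estimator has sensitivity $1/n_0$, McDiarmid's inequality gives accuracy $\alpha$ with $n=O(K/\alpha^2)$, as in \citet{bnsssu16}.

\paragraph{Regression coefficients.} Let the records be centered Gaussian vectors. In each round the analyst chooses a response and $p$ covariates with nonsingular covariance $\Sigma$, and asks for the first coefficient. On $n_0$ records, the error of least squares is distributed as $\sigma\sqrt{(\Sigma^{-1})_{11}}\cdot g/\sqrt{\chi^2_{n_0-p+1}}$. Here $\sigma^2$ is the residual variance, and $g$ is a standard normal independent of the chi-squared variable. For $\alpha\le1$ the last factor is at most $\alpha$ in absolute value, except with probability $e^{-K-1}$, once $n_0=p+O(K/\alpha^2)$. If the coefficients lie in a known range that we discretize, then $n=\tilde O(p+\sqrt k/\alpha^2)$ records give this accuracy in all rounds, up to the grid width.

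\paragraph{Hypothesis tests.} Take $m=2$. The algorithm answers $k$ adaptively chosen tests, and it is right on every test whose own error probability under $P$ is at most $\exp(-\tilde O(\sqrt k))$. The tests can be arbitrary. A union bound over transcripts would require error probability of order $2^{-k}$.

\section{Conclusion}

We showed that a subset-based error guarantee survives adaptive reuse of the data for every property, at a confidence exponent of order $\sqrt k$, or $d\sqrt k$ in dimension $d$, and that this order cannot be improved when no removals are allowed. Two limitations remain. The algorithm averages over exponentially many subsets, so efficient versions for specific estimators are needed. Also, Theorem~\ref{thm:lower} constrains only the sum $t+\lambda$, and does not determine how far $t$ can be lowered when $\lambda$ is much larger than $d\sqrt k$.

\begin{thebibliography}{99}\small
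\bibitem[Afzali et~al.(2026)]{aas26} M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
\bibitem[Asi and Duchi(2020)]{ad20} H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem[Bassily and Freund(2016)]{bf16} R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.
\bibitem[Bassily et~al.(2016)]{bnsssu16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.
\bibitem[Blanc(2023)]{blanc23} G. Blanc. Subsampling suffices for adaptive data analysis. In \emph{STOC}, 2023.
\bibitem[Borell(1982)]{borell82} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180, 1982.
\bibitem[Boucheron et~al.(2013)]{blm13} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
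\bibitem[Brown et~al.(2026)]{blms26} G. Brown, E. Linder, M. Majid, and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.
\bibitem[Bun and Steinke(2016)]{bs16} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem[Bun et~al.(2017)]{bsu17} M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In \emph{SODA}, 2017.
\bibitem[Dick et~al.(2023)]{dkss23} T. Dick, A. Kulesza, Z. Sun, and A. T. Suresh. Subset-based instance optimality in private estimation. In \emph{ICML}, 2023. arXiv:2303.01262.
\bibitem[Dwork et~al.(2006)]{dmns06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2015a)]{dfhprr15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.
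\bibitem[Dwork et~al.(2015b)]{dfhprr15b} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.
\bibitem[Fang et~al.(2022)]{fdy22} J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In \emph{CCS}, 2022.
\bibitem[Feldman and Steinke(2017)]{fs17} V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. In \emph{COLT}, 2017.
\bibitem[Feldman and Steinke(2018)]{fs18} V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. In \emph{COLT}, 2018.
\bibitem[Gribelyuk et~al.(2026)]{glmwyz26} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
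\bibitem[Hardt and Ullman(2014)]{hu14} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.
\bibitem[Hsu and Sabato(2016)]{hs16} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.
\bibitem[Huang et~al.(2021)]{hly21} Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. In \emph{NeurIPS}, 2021.
\bibitem[Impagliazzo et~al.(2014)]{imr14} R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.}, 28, 2014.
\bibitem[Kamath et~al.(2019)]{klsu19} G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.
\bibitem[Linder et~al.(2025)]{lrss25} E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In \emph{STOC}, 2025.
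\bibitem[McSherry and Talwar(2007)]{mt07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[Mossel et~al.(2006)]{morss06} E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.}, 154, 2006.
\bibitem[Pinelis(1994)]{pinelis94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Rapoport et~al.(2025)]{rcs25} E. Rapoport, E. Cohen, and U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv preprint, 2025.
\bibitem[Rogers et~al.(2016)]{rrst16} R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In \emph{FOCS}, 2016.
\bibitem[Shenfeld and Ligett(2023)]{sl23} M. Shenfeld and K. Ligett. Generalization in the face of adaptivity: A Bayesian perspective. In \emph{NeurIPS}, 2023.
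\bibitem[Steinke and Steinke(2026)]{ss26} G. F. Steinke and T. Steinke. Privately estimating black-box statistics. In \emph{COLT}, 2026. arXiv:2510.00322.
\bibitem[Steinke and Ullman(2015)]{su15} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.
\end{thebibliography}

\newpage
\appendix

\section{Proofs for the stable scores}\label{app:score}

\subsection{Proof of Lemma~\ref{lem:indicator}}

For $\lambda=0$ take $\phi_C(S)=\ind\{\theta(S)\notin C\}$. For $\lambda\ge1$ let $L=\lceil\lambda/2\rceil$. For an integer $l$, let $h_{C,l}(S)$ be the least number of records whose removal from $S$ leaves a dataset in which every subset $S'$ of size $\max\{l,0\}$ has $\theta(S')\in C$. It is $\infty$ if no removal achieves this. The condition is preserved under further removals, so
\begin{equation}\label{eq:h}
h_{C,l}(S_{-i})\le h_{C,l}(S)\le h_{C,l}(S_{-i})+1 .
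\end{equation}
Define
\[
\phi_C(S)=\frac1L\sum_{l=|S|-2L+1}^{|S|-L}\min\Big\{1,\frac{h_{C,l}(S)}{L}\Big\}.
\]

(i) For each $l$ in the sum, a subset of size $\max\{l,0\}$ omits at most $2L-1\le\lambda$ records. Under the hypothesis, therefore, $h_{C,l}(S)=0$.

(ii) Suppose that $h_{C,l}(S)+h_{C',l}(S)\le L$ for some $l$ in the sum. After both removals at least $\max\{l,0\}$ records remain. Any subset of them of that size has its value in $C\cap C'$, which is impossible. So the two $l$th summands add up to at least $1$.

(iii) The sums for $S$ and $S_{-i}$ share $L-1$ indices. By \eqref{eq:h}, the summands at each shared index differ by at most $1/L$. The two remaining summands differ by at most $1$. The total difference is at most $2/L\le4/\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

We use the reverse Minkowski inequality: for $r<0$ and positive random variables $f,g$, the quantity $\|f\|_r=(\EE f^r)^{1/r}$ satisfies $\|f+g\|_r\ge\|f\|_r+\|g\|_r$. We write $S+x$ for the list $S$ followed by the record $x$. Put
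\[
G_C(E)=\EE_{S=E[1/2]}\,e^{t\phi_C(S)},\qquad H_C=1/G_C,
\]
so that $Z_C(D)=\EE\,H_C(D[1/2])$. Record $i$ is absent from $E[1/2]$ with probability $1/2$, so $G_C(E)\ge\frac12G_C(E_{-i})$. Equivalently,
\begin{equation}\label{eq:oneside}
H_C(E)\le2H_C(E_{-i}).
\end{equation}

\paragraph{Part (i).} For a positive function $f$ on the subsets of $D$, let $T_D(f)$ be the harmonic mean, over $E=D[1/2]$, of $\EE_{S=E[1/2]}f(S)$. Then $T_D$ is homogeneous, and superadditive by the reverse Minkowski inequality with $r=-1$. We claim that
\[
ff'\ge w>0\ \text{ pointwise}\quad\Longrightarrow\quad T_D(f)\,T_D(f')\ge w .
\]
Part (i) follows with $f=e^{t\phi_C}$, $f'=e^{t\phi_{C'}}$ and $w=e^t$, by Lemma~\ref{lem:indicator}(ii).

The claim is trivial for the empty dataset. Otherwise write $D=D_0+x$. On subsets of $D_0$ define $f_0(S)=f(S)$ and $f_1(S)=f(S+x)$, and let $c_i=T_{D_0}(f_i)$ for $i=0,1$. Define $c_0',c_1'$ in the same way from $f'$. By induction, $c_i'\ge w/c_i$. Conditioning on whether the last record is in $E$,
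\[
\frac1{T_D(f)}=\frac12\left(\frac1{c_0}+\frac1{T_{D_0}\big((f_0+f_1)/2\big)}\right)
\le\frac12\left(\frac1{c_0}+\frac2{c_0+c_1}\right)=\frac{3c_0+c_1}{2c_0(c_0+c_1)} .
\]
In the same way,
\[
\frac1{T_D(f')}\le\frac12\left(\frac{c_0}{w}+\frac{2}{w/c_0+w/c_1}\right)=\frac{c_0(c_0+3c_1)}{2w(c_0+c_1)} .
\]
The product of the two bounds is at most $1/w$, because $(3c_0+c_1)(c_0+3c_1)\le4(c_0+c_1)^2$.

\paragraph{Part (ii).} If $C$ is valid under a random dataset $S$, Lemma~\ref{lem:indicator}(i) gives $\EE\,e^{t\phi_C(S)}\le1+e^{-t}e^t=2$. Two halvings of $D$ produce $D[1/4]$. So the first statement follows from Jensen's inequality, in the form $Z_C(D)\ge1/\EE\,G_C(D[1/2])$.

For the second statement we prove the following inequality. Let $H$ be a measurable function on datasets, bounded above and away from zero, that satisfies \eqref{eq:oneside}. Let $\bar H(D)=\EE\,H(D[1/2])$. Then for $D\sim P^n$,
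\begin{equation}\label{eq:rh}
\|\bar H(D)\|_{-1/2}\ \ge\ \exp\big(\EE\ln H(D[1/2])\big),
\end{equation}
where the expectation on the right is over both $D$ and the subset.

We first treat a single record. Let $c>0$ be a constant, and let $V\in(0,2c]$ be a random variable bounded away from zero. We claim that
\begin{equation}\label{eq:one}
\Big\|\frac{c+V}2\Big\|_{-1/2}\ge\exp\Big(\frac12\ln c+\frac12\EE\ln V\Big).
\end{equation}
By scaling we may take $c=1$. Write $V=e^{-2v}$, so that $v\ge-\frac12\ln2$. For $v\ge0$ we have $\tanh v\le v$. For $-\frac12\ln2\le v<0$ we have $\tanh v\le v+|v|^3/3\le v+v^2/4$. In both cases
\[
\Big(\frac{1+V}2\Big)^{-1/2}=\sqrt{1+\tanh v}\le1+\frac v2 .
\]
The expectation is thus at most $e^{\EE v/2}$. Raising to the power $-2$ gives \eqref{eq:one}.

We now prove \eqref{eq:rh} by induction on $n$, the case $n=0$ being an equality. Write $D=D_0+X$ with $D_0\sim P^{n-1}$, and let $H_x(E)=H(E+x)$. Each $H_x$ satisfies \eqref{eq:oneside}, and $\bar H(D)=\frac12(\bar H(D_0)+\bar H_X(D_0))$. Put
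\[
c=\exp\big(\EE\ln H(D_0[1/2])\big),\qquad V(x)=\exp\big(\EE\ln H_x(D_0[1/2])\big).
\]
By \eqref{eq:oneside}, $V(x)\le2c$. Conditionally on $X=x$, the reverse Minkowski inequality and the induction hypothesis give $\|\bar H(D)\|_{-1/2}\ge(c+V(x))/2$. Now take $\|\cdot\|_{-1/2}$ over $X$ and apply \eqref{eq:one}. The result is \eqref{eq:rh}.

Finally, take $H=H_C$ with $C$ valid under a fresh sample. By Jensen's inequality,
\[
\EE\ln H_C(D[1/2])\ge-\ln\EE\,G_C(D[1/2])\ge-\ln2 .
\]
So \eqref{eq:rh} gives $\EE\,Z_C(D)^{-1/2}\le\sqrt2$, and Markov's inequality finishes the proof.

\paragraph{Part (iii).} Let $F=e^{-t}+\sum_CH_C$ and $U(D)=\EE\,F(D[1/2])$, so that $u=-\ln U$. Then $e^{-t}\le F\le e^t$, and $F$ satisfies \eqref{eq:oneside}. Conditioning on whether record $i$ is kept gives
\begin{equation}\label{eq:ratio}
\tfrac12U(D_{-i})\le U(D)\le\tfrac32U(D_{-i}).
\end{equation}
Hence $|u(D)-u(D_{-i})|\le\ln2\le1$. If $\lambda\ge1$, removing a record changes $e^{t\phi_C}$ by a factor between $e^{-4t/\lambda}$ and $e^{4t/\lambda}$. This property is preserved by averaging over subsets, by taking reciprocals, and by adding positive functions that have it. So $U$ has it too, which proves the first bound.

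For the second bound, let $\mu$ be the uniform distribution on subsets of the positions of $D$. Let $\nu$ have density $F/U(D)$ with respect to $\mu$, and put $z_i=2\nu(i\notin E)-1$. Then
\[
U(D_{-i})=\EE_\mu[F(E)\mid i\notin E]=(1+z_i)\,U(D).
\]
By \eqref{eq:ratio} we have $z_i\ge-1/3$, and so $|u(D)-u(D_{-i})|=|\ln(1+z_i)|\le\frac32|z_i|$. Let $\nu_i$ and $\mu_i$ be the laws of $\ind\{i\in E\}$. Pinsker's inequality and the subadditivity of Shannon entropy give
\[
\frac12\sum_iz_i^2\le\sum_i\KL(\nu_i\|\mu_i)\le\KL(\nu\|\mu)\le\ln\frac{\max F}{\min F}\le2t .
\]
Therefore $\sum_i(u(D)-u(D_{-i}))^2\le\frac94\cdot4t=9t$. \qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

We use two published facts.
\begin{itemize}
\item Let $\Ent(F)=\EE[F\ln F]-\EE F\ln\EE F$. If $F>0$ is a function of independent variables, and $F_i>0$ does not depend on the $i$th variable, then $\Ent(F)\le\sum_i\EE[F\ln(F/F_i)-F+F_i]$. This is the subadditivity of entropy combined with its variational formula \citep[Chapters 4 and 6]{blm13}.
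\item A martingale in Euclidean space that starts at $0$ and has $k$ increments of norm at most $c$ ends at a point $M$ with $\Pr[\|M\|_2\ge r]\le2e^{-r^2/(2kc^2)}$ \citep[Theorem 3.5]{pinelis94}.
\end{itemize}

There are finitely many transcripts. Let $p(\pi\mid D)>0$ be the probability of $\pi$ on input $D$, and let $p(\pi)$ be its average over $D\sim P^n$. Define
\[
L_i=\ln\frac{p(\pi\mid D)}{p(\pi\mid D_{-i})},\qquad \psi(z)=z-1+e^{-z},\qquad W=\sum_{i=1}^n\psi(L_i).
\]

\paragraph{Step 1: $W$ bounds the information in each transcript.} Fix $\pi$, and apply the first fact to $F=p(\pi\mid D)$ and $F_i=p(\pi\mid D_{-i})$. Since $\Ent(F)=p(\pi)\KL(\nu_\pi\|P^n)$ and $F\ln(F/F_i)-F+F_i=F\psi(L_i)$, we obtain
\begin{equation}\label{eq:info}
\KL(\nu_\pi\|P^n)\le\EE[W\mid\pi].
\end{equation}

\paragraph{Step 2: a martingale decomposition.} Fix $D$ until the end of Step 3. Let $\Delta_{ji}(y)=u_y(D)-u_y(D_{-i})$ for the scores of round $j$. Let $\EE_j$ denote expectation over the answer of round $j$, given the past, on input $D$. Round $j$ contributes
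\[
\eta\Delta_{ji}(a_j)+\ln\EE_je^{-\eta\Delta_{ji}}
\]
to $L_i$. Hence $L_i=M_i+A_i$, where
\[
M_i=\eta\sum_j\big(\Delta_{ji}(a_j)-\EE_j\Delta_{ji}\big),\qquad
A_i=\sum_j\big(\eta\,\EE_j\Delta_{ji}+\ln\EE_je^{-\eta\Delta_{ji}}\big).
\]
By Jensen's inequality, $A_i\ge0$. Since $e^z\le1+z+z^2$ for $z\le1$, we also have $A_i\le\eta^2\sum_j\EE_j\Delta_{ji}^2$. Thus $\sum_iA_i\le\xi\Gamma$.

The vector $M=(M_1,\dots,M_n)$ is the endpoint of a martingale. Its increments have Euclidean norm at most $2\eta\sqrt\Gamma$, their coordinates are at most $2\eta\le1/4$ in absolute value, and $\EE\|M\|_2^2\le\xi\Gamma$. The function $\psi$ satisfies $\psi'\le1$, $\psi(z)\le z^2$ for $|z|\le1$, and $\psi(z)\le e^{|z|}$ for all $z$. Therefore
\begin{equation}\label{eq:W}
W\le\xi\Gamma+\|M\|_2^2+\sum_ie^{|M_i|}\ind\{|M_i|>1\}.
\end{equation}

\paragraph{Step 3: the tail of $W$.} By the second fact, $\Pr[\|M\|_2^2\ge z]\le2e^{-z/(8\xi\Gamma)}$. Integrating gives
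\[
\EE\big(\|M\|_2^2-8\xi\Gamma\ln(1/\beta)\big)_+\le16\beta\xi\Gamma .
\]
To handle the last sum in \eqref{eq:W}, stop coordinate $i$ of the martingale when its absolute value first reaches $1/2$. By Kolmogorov's maximal inequality this happens with probability at most $4\EE M_i^2$. At that moment the absolute value is at most $3/4$. Let $M'$ be the sum of the later increments of that coordinate, and put $r=1/(16\xi)\ge1$. If $|M_i|>1$, then the coordinate was stopped and $|M'|>1/4$, so
\[
e^{|M_i|}\le e^{3/4}\,e^{r|M'|-(r-1)/4}=e\cdot e^{r|M'|-r/4}.
\]
Given the history up to the stopping time, Hoeffding's lemma gives $\EE\,e^{r|M'|}\le2e^{2r^2\xi}$. The conditional expectation of the right side is thus at most $2e\cdot e^{-1/(128\xi)}\le2e\beta$. Summing over $i$, the last sum in \eqref{eq:W} has expectation at most $8e\beta\xi\Gamma\le22\beta\xi\Gamma$. With $w_0=9\xi\Gamma\ln(1/\beta)$ we conclude that
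\begin{equation}\label{eq:tail}
\EE(W-w_0)_+\le38\beta\xi\Gamma .
\end{equation}
This holds for every $D$, and hence for $D\sim P^n$.

\paragraph{Step 4: conclusion.} Let $\mathcal B$ be the set of transcripts with $\nu_\pi(B_\pi)\ge1/2$. For $\pi\in\mathcal B$, the data processing inequality gives $\KL(\nu_\pi\|P^n)\ge s/2-\ln2\ge3s/8$. By \eqref{eq:info} and \eqref{eq:tail},
\[
\frac{3s}8\Pr[\mathcal B]\le\EE\big[W\ind\{\pi\in\mathcal B\}\big]\le w_0\Pr[\mathcal B]+38\beta\xi\Gamma .
\]
The assumption on $s$ gives $3s/8-w_0\ge66\,\xi\Gamma$. So $\Pr[\mathcal B]\le\beta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Common setup}

Let $c=1/(40\kappa)$, and let $Y$ be a $c$-net of the Euclidean unit ball with $|Y|\le(3/c)^d$. To \emph{round} a vector, project it onto the unit ball and move it to a nearest point of $Y$. Let $\alpha=d^{-1/2}$ and $Q=[-\alpha,\alpha]^d$, a cube inside the unit ball. A \emph{sign vector with mean $p\in Q$} has independent $\pm1$ coordinates with means $p_1,\dots,p_d$. We project every answer onto $Q$. This does not increase its distance from any $p\in Q$, and makes that distance at most $2$.

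For $a,p\in Q$ and a sign vector $z$, define
\[
\sigma(a,p,z)=\sum_{l=1}^d\omega(p_l)(a_l-p_l)(z_l-p_l),\qquad \omega(x)=\frac{1-x^2/\alpha^2}{1-x^2}\in[0,1],
\]
with $\omega\equiv1$ if $d=1$. Always $|\sigma|\le4\sqrt d$. If $z$ has mean $p$ and is independent of $a$ given $p$, then given $a$ and $p$ the value $\sigma$ has mean $0$ and second moment at most $4$.

\begin{lemma}\label{lem:fp}
Let $p$ be uniform on $Q$, and let $z_1,\dots,z_h$ be independent sign vectors with mean $p$. Let $a\in Q$ be a function of these vectors and of independent randomness. Then
\[
\EE\sum_{i=1}^h\sigma(a,p,z_i)\ge d\Big(\frac13-\EE\|a-p\|_2^2\Big).
\]
\end{lemma}
\begin{proof}
Fix a coordinate $l$ and let $g(x)=\EE[a_l\mid p_l=x]$, which is a polynomial. Differentiating the likelihood gives
\[
(1-x^2)g'(x)=\EE\Big[(a_l-x)\sum_i(z_{il}-x)\ \Big|\ p_l=x\Big].
\]
So coordinate $l$ contributes $\EE[(1-p_l^2/\alpha^2)g'(p_l)]$, which equals $2\alpha^{-2}\EE[p_la_l]$ after integration by parts. Now $2p_la_l\ge p_l^2-(a_l-p_l)^2$ and $\EE p_l^2=\alpha^2/3$. Sum over $l$ and use $\alpha^{-2}=d$.
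\end{proof}

Let $h_0=C_1(t+\lambda)$, where $C_1$ is large in terms of $\kappa$. Put $\gamma=4h_0/n$, which is at most $1$ if $C_\kappa\ge4C_1$. In both parts of the theorem a record is a blank $\bot$ with probability $1-\gamma$. The dataset thus has $4h_0$ non-blank records in expectation.

\begin{lemma}\label{lem:conc}
Let $h\ge h_0/8$, and let $z_1,\dots,z_h$ be independent sign vectors with mean $p$. With probability at least $1-\frac12e^{-2t}$, every average of at least $h-\lambda$ of them is within distance $c$ of $p$.
\end{lemma}
\begin{proof}
For large $C_1$ we have $\lambda\le h/2$, and there are at most $e^{hc^2/32}$ such averages. By Hoeffding's inequality and a $\frac12$-net of the sphere, each is farther than $c$ from $p$ with probability at most $5^de^{-hc^2/16}$. The union bound gives $5^de^{-h_0c^2/256}$. This is small enough because $d\le t$.
\end{proof}

Each query $\theta_j$ below is a rounded average of sign vectors with a mean $p_j$, and the empty average is taken to be $0$. Call round $j$ \emph{regular} if, with probability at least $1-e^{-t}$ over a fresh sample $S$, the unrounded average is within $c$ of $p_j$ on every $S'\in\cN_\lambda(S)$. In a regular round, the rounding $y$ of $p_j$ has $\rad(\theta_j,y)\le3c$. Unless the algorithm fails, its answer then satisfies $\|a_j-p_j\|_2\le3\kappa c+c\le0.1$. Consequently,
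\begin{equation}\label{eq:mse}
\Pr[\text{round $j$ is not regular}]\le0.02\quad\Longrightarrow\quad\EE\|a_j-p_j\|_2^2\le0.01+4\cdot0.03<\frac16 .
\end{equation}

\subsection{Proof of part (a)}

There are $N=\lceil4000h_0\rceil$ identities. Identity $i$ receives independent uniform keys $w_{i1},\dots,w_{ik}\in\{\pm1\}^d$. Under $P$, a non-blank record is $(i,w_{i1},\dots,w_{ik})$ for a uniform $i\in[N]$. The domain $\cX$ consists of $\bot$ and all tuples of this shape. The algorithm's guarantee holds for each choice of keys, and so also on average over them. Let $I$ be the set of identities that occur in $D$. Then $\EE|I|\le4h_0$.

\paragraph{The analyst.} The analyst keeps a total for each identity, initially $0$. An identity is \emph{active} until its total first reaches $100\sqrt k$. Let $A_j$ be the active set at the start of round $j$.

In round $j$ the analyst draws $p_j$ uniformly from $Q$. For each $i\in A_j$ it draws an independent sign vector $z_{ij}$ with mean $p_j$, and forms the coordinatewise product $e_{ij}=z_{ij}\odot w_{ij}$. The query $\theta_j$ is determined by $A_j$ and the vectors $e_{ij}$, as follows. For each identity $i\in A_j$ that occurs in its input, it multiplies $e_{ij}$ by the $j$th key in the first record of that identity. It then averages these vectors and rounds the result. On records from $P$ the vectors averaged are the $z_{ij}$. After receiving $a_j$, the analyst adds $\sigma(a_j,p_j,z_{ij})$ to the total of each $i\in A_j$.

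Condition on $D$ and on everything generated in earlier rounds. For $i\notin I$, the key $w_{ij}$ is still uniform, so $e_{ij}$ is uniform and independent of $p_j$ and of all the sign vectors of round $j$. Hence $a_j$ is a function of $(z_{ij})_{i\in I\cap A_j}$ and of independent randomness.

\paragraph{Most identities stay active.} Given $D$, the total of an identity $i\notin I$ is therefore a martingale whose increments have conditional second moment at most $4$. By Kolmogorov's inequality it reaches $100\sqrt k$ with probability at most $0.0004$. By Markov's inequality, more than $N/4$ identities outside $I$ become inactive with probability at most $0.0016$, and $|I|>N/4$ with probability at most $0.004$. So with probability at least $0.994$ we have $|A_j|\ge N/2$ for all $j$.

\paragraph{Most rounds are regular.} Fix $A_j$ with $|A_j|\ge N/2$, and generate a fresh sample one position at a time. As long as fewer than $h_0/8\le N/4$ active identities have appeared, each of the $n$ positions supplies a new one with probability at least $\gamma/16=h_0/(4n)$. By a Chernoff bound, fewer than $h_0/8$ appear with probability at most $e^{-h_0/32}\le\frac12e^{-2t}$.

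Removing $\lambda$ records removes at most $\lambda$ identities. By Lemma~\ref{lem:conc}, then, the probability over both $S$ and the $z_{ij}$ that some $S'\in\cN_\lambda(S)$ has an average farther than $c$ from $p_j$ is at most $e^{-2t}$. By Markov's inequality the round is regular with probability at least $1-e^{-t}\ge1-e^{-6}$ over the $z_{ij}$. In all, round $j$ fails to be regular with probability at most $0.006+e^{-6}<0.02$.

\paragraph{Counting.} Apply Lemma~\ref{lem:fp} conditionally on the past, take expectations, and use \eqref{eq:mse}. In each round, the totals of the identities in $I$ together grow by at least $d/6$ in expectation. On the other hand, no total ever exceeds $100\sqrt k+4\sqrt d\le104\sqrt k$. Hence
\[
kd/6\le4h_0\cdot104\sqrt k .
\]
Since $h_0=C_1(t+\lambda)$, this proves (a). \qed

\subsection{Proof of part (b)}

Draw $p_1,\dots,p_k$ independently and uniformly from $Q$. Under $P$, a non-blank record consists of $k$ independent sign vectors with these means. Let $\theta_j$ be the rounded average of the $j$th vectors of the non-blank records. These queries are fixed in advance. A fresh sample has fewer than $h_0/8$ non-blank records with probability at most $\frac12e^{-2t}$. So by Lemma~\ref{lem:conc} every round is regular.

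If record $i$ is non-blank, with vectors $z_{i1},\dots,z_{ik}$, let $s_i=\sum_j\sigma(a_j,p_j,z_{ij})$. Otherwise let $s_i=0$. Apply Lemma~\ref{lem:fp} to each $j$, conditionally on the positions of the blanks and on the means and vectors of the other rounds. With \eqref{eq:mse}, this gives
\[
\sum_i\EE s_i\ge kd/6 .
\]

Now condition on record $i$ being non-blank, and define $s_i'$ like $s_i$ from the answers given on $D_{-i}$. Those answers are independent of record $i$ given $p_1,\dots,p_k$. Hence $\EE s_i'=0$ and $\EE s_i'^2\le4k$, so that $\EE(s_i')_+=\EE(s_i')_-\le\sqrt k$. Both $|s_i|$ and $|s_i'|$ are at most $4k\sqrt d$. Applying the privacy guarantee to the positive and negative parts,
\[
\EE s_i\le(e^\eps-e^{-\eps})\sqrt k+2\delta\cdot4k\sqrt d\le11\eps\sqrt k .
\]
Each record is non-blank with probability $\gamma$, so summing over $i$ gives $kd/6\le4h_0\cdot11\eps\sqrt k$. This proves (b). \qed

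\end{document}
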